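# Dual Flags for Subspace-preserving Recovery: How Badly Basis Pursuit Can Fail When Orthogonal Matching Pursuit Succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some atoms of a dictionary, the inliers, span a $d$-dimensional subspace, and that the other atoms lie outside it. Basis Pursuit (BP) represents every signal in the subspace by inliers if and only if a certain $\ell_1$ ratio $\beta$ is less than one. The known conditions under which Orthogonal Matching Pursuit (OMP) does the same also force $\beta<1$. We ask whether the success of OMP itself forces this, when OMP runs until its residual vanishes. It does not, and we determine the size of the gap. For linearly independent inliers, the success of OMP implies $\beta\le F_{d+2}-1$, where $F_n$ is the $n$th Fibonacci number, and this constant is optimal. For arbitrary inliers, the optimal constant has order $2^d$. Both results follow from a triangular dual condition which, for almost every dictionary, holds exactly when OMP can be made to succeed by adding further outliers. We also construct matrices on which OMP recovers every $k$-sparse vector within $k+1$ iterations while BP fails on a $2$-sparse vector.

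## 1. Introduction

Sparse methods for classification [12] and clustering [4] express a signal through a dictionary and then inspect which atoms were used. They work when a signal from a subspace is expressed by atoms of that subspace. Such a representation is called *subspace-preserving*. It is usually computed by BP [2] or OMP [6].

Robinson, Vidal and You [8] studied when these algorithms are *universal*, meaning subspace-preserving for every signal in the subspace. Their universal residual, dual and tight dual conditions (URC, UDC and T-UDC) satisfy

$$
\text{OMP is universal}\ \Longleftarrow\ \text{URC}\iff\text{UDC}\ \Longrightarrow\ \text{T-UDC}\iff\text{BP is universal}. \tag{1.1}
$$

No implication between the two ends of (1.1) is given there.

### 1.1. Motivation

If selecting an outlier counts as a failure, the URC characterizes universality of OMP [10, 13], and so the success of OMP implies that of BP. However, OMP may select an outlier and later give it coefficient zero, as observed in [7] and [8, §3.2.1]. The example in [8] has linearly independent atoms, so BP succeeds on it as well. It is therefore natural to ask whether self-correction can ever carry OMP beyond BP for all signals at once.

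### 1.2. Problems studied

Let $\mathcal A=\mathcal A_0\cup\mathcal A_-\subset\mathbb R^D$ be a finite set of pairwise nonparallel unit vectors. The *inliers* $\mathcal A_0$ span a subspace $\mathcal S_0$ of dimension $d\ge2$, and the *outliers* $\mathcal A_-$ lie outside $\mathcal S_0$. The corresponding matrices are $A$, $A_0$ and $A_-$. Put $\mathcal K_0=\operatorname{conv}(\pm\mathcal A_0)$, $\mathcal K_-=\operatorname{conv}(\pm\mathcal A_-)$, and

$$
\beta(\mathcal A)=\max_{z\in\mathcal K_-\cap\mathcal S_0}\ \min\{\|c\|_1:A_0c=z\}.
$$

Thus $\beta$ is the largest factor by which the outliers can undercut the cheapest subspace-preserving representation. BP is universal if and only if $\beta<1$; see [4] and [8, §4.1.1].

**Problem 1.1 (comparison problem).** If OMP is universal, how large can $\beta$ be?

An *extension* of $\mathcal A$ is a dictionary obtained by adding finitely many outliers, possibly in a larger ambient space. Adding outliers cannot decrease $\beta$. Hence the T-UDC holds exactly when BP is universal on some extension.

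**Problem 1.2 (extension problem).** When is OMP universal on some extension of $\mathcal A$?

### 1.3. Contributions

- **A tight dual condition.** We introduce the Universal Flag Condition (UFC). It is necessary for universality of OMP, and it solves Problem 1.2 for almost every dictionary.
- **The gap between BP and OMP.** We solve Problem 1.1 exactly for independent inliers, and up to a constant factor in general.
- **Consequences for sparse signal recovery.** We show that one wrong selection is enough to break the implication from uniform recovery by OMP to uniform recovery by BP.

Recovery after wrong selections was pointed out by Plumbley [7]. It was analyzed by Zhang [14] and by Cohen, Dahmen and DeVore [3] under restricted isometry hypotheses, under which BP also succeeds. Soussen et al. [9] give conditions for individual iterations of OMP and use the fact that any atom can be selected first, as we do. They count every wrong selection as a failure. Kaba et al. [5] develop tight conditions for BP. Two classical ideas enter our proofs: the exponential growth possible under partial pivoting [11], and the fact that the Fibonacci sequence remains complete after one term is deleted [1].

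### 1.4. Major results

A *dual flag* is a sequence $(a_j,v_j)_{j=1}^d$, with $a_j\in\mathcal A_0$ and $v_j\in\mathbb R^D$, such that

$$
\langle v_j,a_i\rangle=0\ \ (i<j),\qquad \langle v_j,a_j\rangle=1,\qquad \|A^\top v_j\|_\infty\le1. \tag{1.2}
$$

It *starts* at $a_1$. It is *strict* if $|\langle v_j,a\rangle|<1$ for all $j$ and all $a\in\mathcal A\setminus\{a_j\}$. The **UFC** requires that every inlier start a dual flag.

Below, "almost every" refers to surface measure on the unit sphere of $\mathcal S_0$ for each inlier, and on that of $\mathbb R^D$ for each outlier. We use $F_1=F_2=1$.

**Theorem 1.3.** *The following hold.*

1. *Almost every dictionary has an extension on which OMP is universal if and only if it satisfies the UFC.*
2. *Over dictionaries with $d$ linearly independent inliers on which OMP is universal, $\sup\beta=F_{d+2}-1$.*
3. *Without independence, and for $d\ge3$, the supremum lies between $3\cdot2^{d-3}-1$ and $2^d-1$.*
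4. *For almost every set of inliers, there are outliers for which OMP is universal, while BP is subspace-preserving only on multiples of single inliers.*
5. *For every $k\ge2$, there is a matrix on which OMP recovers all $k$-sparse vectors within $k+1$ iterations, while BP fails on a $2$-sparse vector.*

The suprema range over all ambient dimensions and all finite numbers of outliers.

### 1.5. Outline

Section 2 recalls the algorithms. Section 3 proves part 1 of Theorem 1.3, Section 4 proves parts 2–4, and Section 5 proves part 5. Section 6 states what remains open. Two technical proofs are in the appendix.

## 2. Background Material

### 2.1. The algorithms

BP minimizes $\|c\|_1$ subject to $Ac=b$.

OMP maintains a working set, initially empty. Its residual $v$ is the component of $b$ orthogonal to the working set. While $v\ne0$, it adds an atom $a$ with the largest *correlation* $|\langle a,v\rangle|$. The selected atoms are linearly independent, and the output is the unique expansion of $b$ in them. In one proof we also apply this procedure to atoms that are not normalized.

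A *run* is an execution with any resolution of ties. It *succeeds* if its output is subspace-preserving, that is, if $b$ lies in the span of the selected inliers. We call OMP universal if every run on every $b\in\mathcal S_0$ succeeds.

### 2.2. The tight condition for BP

Let $\mathcal K_0^o=\{w\in\mathcal S_0:\|A_0^\top w\|_\infty\le1\}$. The T-UDC of [8] asks that each vertex $w$ of $\mathcal K_0^o$ have a lift $v\in w+\mathcal S_0^\perp$ with $\|A_-^\top v\|_\infty<1$. By convexity, every point of $\mathcal K_0^o$ then has such a lift.

## 3. Universal Recovery Conditions for OMP

### 3.1. A necessary condition

**Theorem 3.1 (necessity of the UFC).** *Suppose that, on $\mathcal A$ or on some extension of $\mathcal A$, every $b\in\mathcal S_0$ has a successful run. Then $\mathcal A$ satisfies the UFC.*

*Proof.* Fix an inlier $a$. Choose $b\in\mathcal S_0$ outside the span of every $d-1$ inliers, and so close to $a$ that $a$ is selected first. A successful run selects $d$ inliers $a_1=a,a_2,\dots,a_d$. Let $v_j$ be the residual at which $a_j$ is selected, scaled so that $\langle v_j,a_j\rangle=1$. Then (1.2) holds, and it survives projection of $v_j$ onto $\mathbb R^D$. ∎

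Applied to $\mathcal A_0$ alone, the theorem gives flags with all $v_j\in\mathcal K_0^o$. Lifting them shows that the T-UDC implies the UFC. The difference is that BP needs lifts of all points of $\mathcal K_0^o$, whereas the UFC needs only $d$ lifts per inlier.

### 3.2. A tight condition

The UFC does not guarantee success on the given dictionary. For example, take

$$
\mathcal A_0=\{(\pm\sqrt{15},1,0)/4\},\qquad \mathcal A_-=\{(0,3,\pm\sqrt{55})/8\}.
$$

Both outliers project to $\frac34$ of the sum of the inliers. Each inlier $a_1$ starts a strict flag, with $v_1=a_1$ and with $v_2\in\mathcal S_0$ taken from the basis dual to the inliers. Yet on $b=(0,1,0)$, OMP selects the two outliers and stops. The next theorem shows that further outliers can remove this failure.

**Theorem 3.2 (sufficiency up to extension).** *Suppose that no two atoms of $\mathcal A$ are orthogonal and that every inlier starts a strict dual flag. Then OMP is universal on some extension of $\mathcal A$.*

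The extra hypotheses exclude only a null set, by the following lemma, which is proved in Appendix A.1.

**Lemma 3.3.** *For almost every dictionary, no two atoms are orthogonal, and every dual flag can be made strict by changing only the vectors $v_j$.*

These three statements give Theorem 1.3(1).

### 3.3. Construction of the extension

We first construct vectors on which Gaussian elimination follows a prescribed flag. We then make OMP imitate the elimination, and finally normalize the atoms.

#### 3.3.1. Pivot sequences

Let $m\ge D$, and identify $\mathbb R^t$ with the first $t$ coordinates of $\mathbb R^m$. Put $H_t=\mathbb R^{\max(t,D)}$. The *head* of a vector is its projection onto $\mathbb R^D$.

Let $X$ be a finite spanning subset of $\mathbb R^m$. A *pivot sequence* is a sequence $x_1,x_2,\dots$ in $X$, of length at most $m$, with the following property. Each $x_t$ maximizes $|\langle w,x\rangle|$ over $X$ for some nonzero $w\in H_t$ orthogonal to $x_1,\dots,x_{t-1}$. We call such a $w$ *admissible*.

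The maximum is positive, so by induction $x_1,\dots,x_t$ have independent projections onto $H_t$. Every pivot sequence therefore extends to one of length $m$, which is a basis. For $t>D$ the admissible vector is unique up to scale, and the rule is that of partial pivoting.

**Lemma 3.4.** *Let $\mathcal A$ span $\mathbb R^D$ and satisfy the hypotheses of Theorem 3.2. There is a finite spanning set $X\subset\mathbb R^m$, for some $m$, consisting of $\mathcal A$, of "guards" and of "switches", with these properties.*

- *(a) Guards lie outside $\mathbb R^D$ and have unit heads. Switches have heads of norm less than $1/4$.*
- *(b) For some $\gamma>0$, every unit $b\in\mathcal S_0$ and every $a\in\mathcal A_-$ admit a guard $x$ with $|\langle x,b\rangle|\ge|\langle a,b\rangle|+\gamma$.*
- *(c) Every pivot sequence of length $m$ whose first term is not in $\mathcal A_-$ contains $d$ inliers.*

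*Proof.* **Heads of the guards.** Choose $\sigma>0$ smaller than all $|\langle a,a'\rangle|$ with $a,a'\in\mathcal A$, and smaller than the distance from any outlier to $\mathcal S_0$. Let $G$ consist of the vectors $(a\pm\eta e)/\sqrt{1+\eta^2}$, where $a\in\mathcal A$ and $e$ runs through an orthonormal basis of $a^\perp$. Take $0<\eta<\sigma/\sqrt D$ so small that $|\langle x,a\rangle|\ge\sigma$ for all $x\in\mathcal A\cup G$ and $a\in\mathcal A$.

If a unit vector $w\in\mathbb R^D$ satisfies $\sin\angle(w,a)\ge\sigma$, then

$$
\max_{y\in G}|\langle w,y\rangle|\ge\frac{|\langle w,a\rangle|+\eta\sigma/\sqrt D}{\sqrt{1+\eta^2}}\ge|\langle w,a\rangle|+\gamma, \tag{3.1}
$$

where $\gamma=(\eta\sigma/\sqrt D-\eta^2/2)/\sqrt{1+\eta^2}>0$. This applies when $w\in\mathcal S_0$ and $a\in\mathcal A_-$, which will give (b). It also applies to every $a\in\mathcal A$ when $w$ is orthogonal to some element of $\mathcal A\cup G$.

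**Labels for the possible starts.** Let $\mathcal B$ be the family of bases of $\mathbb R^D$ consisting of elements of $G$ and at most one inlier. Extend each function $g\in\mathbb R^G$ by zero on $\mathcal A$. For $B\in\mathcal B$, define $\xi_B(g)\in\mathbb R^D$ by
$$\langle\xi_B(g),x\rangle=g(x)\qquad(x\in B).$$

The linear maps $\xi_B$ are distinct. If some $y\in G$ lies in exactly one of two bases, its indicator function distinguishes them. Otherwise the bases contain different inliers $a,a'$, and the two maps have ranges $a^\perp$ and $a'^\perp$.

We can therefore choose a basis of $\mathbb R^G$ each of whose members $g$ gives pairwise distinct vectors $\xi_B(g)$, $B\in\mathcal B$. Scale these members so that

$$
|g(x)-\langle\xi_B(g),x\rangle|\le\tfrac12\qquad(x\in\mathcal A\cup G,\ B\in\mathcal B). \tag{3.2}
$$

Let $g_1,\dots,g_R$ list each member $L$ times, and put $\xi_{r,B}=\xi_B(g_r)$.

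For each $B$, fix a strict flag $(a_j^B,v_j^B)$, starting at the inlier of $B$ if there is one. Let $\delta_B\in\{0,1\}$ be the number of inliers in $B$, and set $v_{d+1}^B=0$. If $L$ is large enough, there are coefficients $|\lambda^B_{j,r}|\le\frac14$ with

$$
\langle v^B_{j+\delta_B},y\rangle+\sum_{r=1}^R\lambda^B_{j,r}g_r(y)=0\qquad(y\in G,\ 1\le j\le d). \tag{3.3}
$$

**The set $X$.** Write $\mathbb R^m=\mathbb R^D\oplus\mathbb R^R\oplus\mathbb R^d$. For small $\kappa>0$, let $X$ consist of the atoms $(a,0,0)$, the guards $(y,(g_r(y))_r,0)$ for $y\in G$, and the switches

$$
s_{r,B}=\Big(-\kappa\xi_{r,B},\ \big(1-\tfrac\kappa2\|\xi_{r,B}\|^2\big)e_r,\ -(\lambda^B_{j,r})_{j=1}^d\Big).
$$

Properties (a) and (b) hold. To prove (c), we follow a pivot sequence whose first term is not in $\mathcal A_-$.

*The first $D$ terms.* Switches have heads of size $O(\kappa)$ and $\mathcal A$ spans $\mathbb R^D$, so no switch is chosen. By (3.1), terms $2,\dots,D$ are guards. The first $D$ heads thus form some $B\in\mathcal B$.

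*The next $R$ terms.* The vector $\psi_r=(-\xi_{r,B},e_r,0)$ is orthogonal to the first $D$ terms. By (3.2), its inner products with atoms of $\mathcal A$ and with guards have modulus at most $\frac12$. Its inner product with $s_{r',B'}$ is $O(\kappa)$ for $r'\ne r$, and

$$
\langle\psi_r,s_{r,B'}\rangle=1+\tfrac\kappa2\big(\|\xi_{r,B}\|^2-\|\xi_{r,B}-\xi_{r,B'}\|^2\big). \tag{3.4}
$$

Suppose that $s_{1,B},\dots,s_{r-1,B}$ have been chosen. The matrix $(\langle\psi_i,s_{i',B}\rangle)$ equals $I+O(\kappa)$, so the next admissible vector is $\psi_r+\sum_{i<r}O(\kappa)\psi_i$. The correction changes (3.4) by only $O(\kappa^2)$, and all other values by $O(\kappa)$. Hence $s_{r,B}$ is the unique next pivot.

*The remaining terms.* Put $\delta=\delta_B$ and, for $1\le j\le d-\delta$,
$$\phi_j=\big(v^B_{j+\delta},\ (\lambda^B_{j,r})_r,\ e_j\big).$$
Temporarily set $\kappa=0$. Then $\phi_j$ agrees with $v^B_{j+\delta}$ on $\mathcal A$ and vanishes on the guards by (3.3). On $s_{r,B'}$ it takes the value $\lambda^B_{j,r}-\lambda^{B'}_{j,r}$, of modulus at most $\frac12$.

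It follows that $\phi_j$ annihilates the first $D+R$ terms and $a^B_{1+\delta},\dots,a^B_{j+\delta-1}$. Its modulus on $X$ has the unique maximizer $a^B_{j+\delta}$. The triangular relations with the $\psi_r$ and $\phi_i$ show that the annihilated terms project to a basis of $\mathbb R^{D+R+j-1}$. The admissible vector with last coordinate one is therefore continuous in $\kappa$ at zero. So, for small $\kappa>0$, the next pivots are $a^B_{1+\delta},\dots,a^B_d$. This proves (c).

Finally, $G$ spans $\mathbb R^D$, so some $B$ has $\delta_B=0$. The $m$ vectors just listed for this $B$ are independent, and hence $X$ spans $\mathbb R^m$. ∎

#### 3.3.2. Making OMP follow the pivots

Put $\ell(t)=\max(t-D,0)$ and $\Lambda_\varepsilon=\operatorname{diag}(\varepsilon^{2\ell(t)})_{t=1}^m$. After scaling by $\Lambda_\varepsilon$, OMP follows the pivot rule unless the leading part of its residual nearly vanishes. We add short atoms, called probes, which are selected in that situation and change the residual.

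**Lemma 3.5.** *Let $X$ be a finite spanning subset of $\mathbb R^m$, and let $\rho_x(\varepsilon)\to1$ as $\varepsilon\to0$ for each $x\in X$. Take disjoint index sets $I_1,\dots,I_m$ of size $m^2$, and orthonormal vectors $q_k\perp\mathbb R^m$ indexed by their union. There are vectors $p_k\in\mathbb R^m$ for which the following holds for all small $\varepsilon>0$. Consider the dictionary of*

$$
\text{core atoms }\ \rho_x(\varepsilon)\Lambda_\varepsilon x\ \ (x\in X)\qquad\text{and probes }\ \varepsilon^{2\ell(t)+1}(p_k+q_k)\ \ (k\in I_t).
$$

*In every run on every $b\in\mathbb R^m$, the selected core atoms correspond, in order, to a pivot sequence.*

The proof is in Appendix A.2.

#### 3.3.3. Normalization

**Lemma 3.6.** *Suppose that each atom of a dictionary either has norm one or is short, with norm less than $\frac12$. Replace each short atom $x$ by the unit twins $x\pm\sqrt{1-\|x\|^2}\,q_x$, using new orthonormal directions $q_x$. For a signal in the old space, every new run is an old run in which each short atom is replaced by its two twins, selected consecutively.*

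*Proof.* Suppose that the runs correspond so far. They then have the same residual $v$, and the twins of $x$ have the same correlation as $x$.

Suppose that $x+\tau q_x$ is selected, where $\tau^2=1-\|x\|^2$. Let $\bar x$ be the component of $x$ orthogonal to the previous working set. Put $c=\langle x,v\rangle\neq0$ and $\nu=\|\bar x\|^2+\tau^2$. The new residual is $v-c(\bar x+\tau q_x)/\nu$.

The other twin now has correlation $2|c|\tau^2/\nu$. Every other atom has correlation at most $|c|(1+\|\bar x\|/\nu)$. Since $\tau^2>\frac34>\|\bar x\|^2+\|\bar x\|$, the other twin is selected next. The twins span $x$ and $q_x$, so the runs correspond again. ∎

*Proof of Theorem 3.2.* We may replace $\mathbb R^D$ by the span of $\mathcal A$. Apply Lemma 3.5 to the set $X$ of Lemma 3.4. Let $\rho_x$ normalize the scaled guards, and take $\rho_x=1$ otherwise. The atoms of $\mathcal A$ are unchanged. For small $\varepsilon$, the switches and probes are short.

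Consider a run on a unit vector $b\in\mathcal S_0$. Its first selection is not a probe, because $\|A_0^\top b\|_\infty$ is bounded below. By Lemma 3.4(b), it is not in $\mathcal A_-$ either. By Lemmas 3.5 and 3.4(c), the selected core atoms extend to a basis of $\mathbb R^m$ that contains $d$ inliers.

This basis together with all the probes is linearly independent. The unique expansion of $b$ in this family uses only inliers, so the run succeeds. Lemma 3.6 now gives a normalized dictionary on which every run succeeds. All added atoms lie outside $\mathbb R^D$, so they are outliers. ∎

## 4. Comparison of BP and OMP for Universal Recovery

### 4.1. Prescribing points of the outlier hull

We say that a strict flag of the dictionary $\mathcal A_0$, with all $v_j\in\mathcal S_0$, *admits* $z\in\mathcal S_0$ if $|\langle v_j,z\rangle|<1$ for every $j$. When $\|z\|_2<1$, the first requirement is always met by $v_1=a_1$.

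**Lemma 4.1.** *Suppose that no two inliers are orthogonal. Let $Z$ be a finite subset of the open unit ball of $\mathcal S_0$, and let every inlier start a flag that admits all of $Z$. Then there are outliers for which OMP is universal and $Z\subset\mathcal K_-$.*

*Proof.* Surround each point of $Z$ by a small simplex in $\mathcal S_0$. The hypotheses persist for the vertices $z'$ of these simplices. Take the outliers $z'\pm\sqrt{1-\|z'\|^2}\,q_{z'}$, in new orthonormal directions. Then $Z\subset\mathcal K_-$, and the flags remain strict.

The new inner products have the forms $\langle z',a\rangle$, $\langle z',z''\rangle$ and $2\|z'\|^2-1$. They are nonzero for generic vertices, so Theorem 3.2 applies. ∎

To construct such flags, we use the following fact for $0<\lambda<1$ and $s\ge0$:

$$
0\le t\le1+s\quad\Longrightarrow\quad \lambda|t-\theta s|<1\ \text{ for some }\theta\in[0,1). \tag{4.1}
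$$

Indeed, take $\theta=0$ if $t\le1$, and $\theta$ slightly below $(t-1)/s$ otherwise.

**Lemma 4.2.** *Suppose that the first terms of a flag admitting $z$ have been chosen, and that their atoms span $V$. Let the inliers $x_1,\dots,x_r$ form a basis of $\mathcal S_0/V$, and let every other inlier be congruent to some $\mu x_i$ with $|\mu|<1$. Suppose that, for some $0<\lambda<1$,*

$$
z\equiv\lambda\sum_ic_ix_i \pmod V,\qquad |c_i|\le1+\sum_{l>i}|c_l|\quad(1\le i\le r).
$$

*Then $x_1,\dots,x_r$ complete the flag to one that admits $z$.*

*Proof.* For $x_i$, use the functional that vanishes on $V$ and on $x_l$ for $l<i$, equals $1$ at $x_i$, and equals $-\theta\operatorname{sgn}(c_ic_l)$ at $x_l$ for $l>i$. Choose $\theta$ by (4.1). ∎

### 4.2. Linearly independent inliers

Let $(a_j,v_j)$ be a dual flag, and let $z=\sum_jc_ja_j\in\mathcal K_-$. Since $|\langle v_j,z\rangle|\le1$, the relations (1.2) give

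$$
|c_j|\le1+\sum_{l>j}|c_l|. \tag{4.2}
$$

One flag allows the coefficients to double at each step. The freedom to start at any inlier reduces this to Fibonacci growth.

**Theorem 4.3 (Fibonacci bound).** *Let the inliers be linearly independent, and let OMP be universal. If $A_0c\in\mathcal K_-$ and $t_1\le\dots\le t_d$ are the moduli of the entries of $c$, then $t_i\le F_i$ for all $i$. Hence $\beta\le F_{d+2}-1$. None of these constants can be lowered.*

*Proof.* Number the inliers to match $t_1,\dots,t_d$. Applying (4.2) to the last atom of any flag gives $t_1\le1$.

For $i\ge2$, Theorem 3.1 provides a flag starting at inlier $i-1$. Among the inliers with index at least $i$, consider the one that appears last in this flag. All later atoms have index at most $i-2$. By (4.2) and induction,

$$
t_i\le1+\sum_{l\le i-2}t_l\le1+\sum_{l\le i-2}F_l=F_i .
$$

Summing gives $\beta\le F_{d+2}-1$.

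For optimality, fix $0<\lambda<1$. Choose signs with $|\sum_i\sigma_iF_i|\le1$, by cancelling consecutive triples from the top. Fix a unit vector $e\in\mathcal S_0$, and take independent unit vectors $a_i$ close to $\sigma_ie$. They are pairwise nonorthogonal, and $z=\lambda\sum_iF_ia_i$ has norm less than one.

Start at any $a_i$, and list the other inliers in decreasing order of index. For $j\neq i$ we have $F_j\le1+\sum_{l<j,\ l\ne i}F_l$, so Lemma 4.2 gives a flag admitting $z$. By Lemma 4.1, there are outliers for which OMP is universal and $z\in\mathcal K_-$. Now let $\lambda\to1$. ∎

### 4.3. Arbitrary inliers

With dependent inliers, a spare atom can replace the one selected first. This restores doubling.

**Theorem 4.4.** *If OMP is universal, then $\beta\le2^d-1$. For $d\ge3$ and $0<\lambda<1$, there is a dictionary on which OMP is universal and $\beta\ge\lambda(3\cdot2^{d-3}-1)$.*

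*Proof.* Expand $z\in\mathcal K_-\cap\mathcal S_0$ in the atoms of one flag. By (4.2), $|c_j|\le2^{d-j}$, which gives the upper bound.

For the lower bound, put $n=d-2$, $t_i=2^{i-1}$ and $h=2^{n-1}$. Let $Y\subset\mathcal S_0$ be a plane with orthonormal basis $e,f$. Choose signs with $|h+\sum_{i=1}^n\sigma_it_i|\le1$. The inliers are

$$
f,\qquad y_i=\frac{he+t_if}{\sqrt{h^2+t_i^2}},\qquad a_i\qquad(1\le i\le n).
$$

Here the $a_i$ are unit vectors close to $\sigma_ie$, independent modulo $Y$, and not orthogonal to $f$. No two inliers are orthogonal, and $z=\lambda(he+\sum_it_ia_i)$ has norm less than one.

Every representation of $z$ by inliers has coefficient $\lambda t_i$ on $a_i$, and it represents $\lambda he$ by unit vectors. Its cost is therefore at least $\lambda(3h-1)$. By Lemma 4.1, it remains to find flags admitting $z$. For $i\ge 1$ we have, modulo $y_i$,

$$
he\equiv-t_if,\qquad y_l\equiv\frac{t_l-t_i}{\sqrt{h^2+t_l^2}}\,f,
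$$

and the last factor has modulus less than one.

- *Start at $y_i$.* Apply Lemma 4.2 to $f,a_n,\dots,a_1$.
- *Start at $f$.* Modulo $f$, the vector $y_1$ is the unique longest of the $y_l$, and $he\equiv\sqrt{h^2+1}\,y_1$. Since $\sqrt{h^2+1}\le2h=1+\sum_lt_l$, Lemma 4.2 applies to $y_1,a_n,\dots,a_1$.
- *Start at $a_i$.* Take $y_i$ second. Its functional equals $\langle y_i,\cdot\rangle$ on $Y$, zero at $a_i$, and $-\theta$ at the other $a_l$. Since $h\le1+\sum_{l\ne i}t_l$, fact (4.1) supplies $\theta$. Then apply Lemma 4.2 to $a_n,\dots,a_1$, with $f$ in place of $a_i$. ∎

### 4.4. Failure of BP on all nontrivial signals

BP always recovers a multiple of a single atom, since the atoms are nonparallel unit vectors. Universality of OMP guarantees nothing more.

**Theorem 4.5.** *For almost every $\mathcal A_0$, there are outliers for which OMP is universal and the following holds. If $b\in\mathcal S_0$ is not a multiple of an inlier, then no BP solution is subspace-preserving.*

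*Proof.* By Theorem 3.1 and Lemma 3.3, applied without outliers, every inlier starts a strict flag, and no two inliers are orthogonal. Fix these flags. For distinct inliers $a,a'$, the points $\frac12(\pm a\pm a')$ have norm less than one, and strictness shows that the flags admit them. The same holds for $\lambda(\pm a\pm a')$ with some $\lambda>\frac12$. Use Lemma 4.1 to place all these points in $\mathcal K_-$.

A subspace-preserving representation of $b$ has two nonzero entries. Reduce both moduli by a small $t>0$, and represent the removed vector $t(\pm a\pm a')$ by outliers. The cost falls by at least $2t-t/\lambda>0$. ∎

## 5. Sparse Signal Recovery

### 5.1. Recovery on a fixed support

For independent inliers, $\beta$ is the null space constant of their index set. Theorem 4.3 therefore reads as follows.

**Corollary 5.1.** *Let the columns indexed by $S$ be independent, with $|S|=k\ge2$. If OMP recovers every vector supported on $S$, with no limit on the number of iterations, then*

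$$
\|h_S\|_1\le(F_{k+2}-1)\,\|h_{S^c}\|_1\qquad\text{for all }h\in\ker A .
$$

*The constant is optimal.*

### 5.2. Uniform recovery

Call an atom *wrong* if it is outside the support of the vector being recovered. If no run on a $k$-sparse vector selects a wrong atom, then (1.1) shows that BP recovers all $k$-sparse vectors. This is due to Tropp [10]. One wrong atom already destroys the conclusion.

**Theorem 5.2.** *For each $k\ge2$, there is an $(n+1)\times(n+2)$ matrix with unit columns and $n=O(k^2)$ that has the following properties. Every run of OMP on a $k$-sparse vector selects at most one wrong atom and recovers the vector. BP fails on a $2$-sparse vector.*

*Proof.* Let $c>0$ be a small absolute constant. The implied constants below do not depend on $c$ or $k$. Set

$$
\sigma=c/k,\qquad n=\lceil\sigma^{-2}\rceil,\qquad \alpha=\tfrac12+\sigma,\qquad\alpha'=\tfrac12-\sigma+\sigma^2 .
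$$

Choose independent unit vectors $a,a'\in\mathbb R^2$ so nearly opposite that $z=\alpha a+\alpha'a'$ satisfies $\|z\|\le2\sigma$ and $\langle a',z\rangle\le-\sigma$. Let $e_1,\dots,e_n$ be the unit vertices of a centered regular simplex in an orthogonal copy of $\mathbb R^{n-1}$. The atoms are $a$, $a'$ and

$$
g_j=z+\tau e_j,\qquad\tau=\sqrt{1-\|z\|^2}.
$$

The only linear relation among them is $\alpha a+\alpha'a'=\frac1n\sum_jg_j$. Since $\alpha+\alpha'>1$, BP fails on the $2$-sparse representation of $z$.

We use a standard consequence of the Neumann series. If the unit vectors in $T\cup\{x\}$ have coherence $\mu\le1/(4|T|)$, then the projection of $x$ onto $\operatorname{span}T$ has coefficients of $\ell_1$ norm at most $2|T|\mu<1$. In particular, $x\notin T$ is not selected at a residual in $\operatorname{span}T$.

Let $S$ be the support. Consider an iteration whose working set $W$ contains at most one wrong atom. The residual $v$ lies in the span of $T=S\cup W$, and $|T|\le k+1$. Let $M>0$ be the largest correlation.

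*Claim. If a wrong atom $g=g_i$ is selected, then $a,a'\in S\setminus W$, and one of $a,a'$ is selected next.*

If $T$ omitted $a$ or $a'$, then $T\cup\{g\}$ would have coherence $O(c/k)$, and $g$ could not be selected. So $T$ contains both. The projection of $g$ onto $\operatorname{span}T$ is then

$$
\sum_{g_j\in T}\gamma_jg_j+\Big(1-\sum_j\gamma_j\Big)z,
$$

where $\sum_j\gamma_je_j$ is the projection of $e_i$ onto the span of the corresponding $e_j$. Hence $\|\gamma\|_1=O(k/n)=O(c\sigma)$.

Changing the sign of the signal if necessary, assume that $\langle g,v\rangle=M$. Then $\langle z,v\rangle\ge(1-O(c\sigma))M$. Both $\alpha$ and $\alpha'$ are close to $\frac12$, and their sum is $1+\sigma^2$. Therefore

$$
\min\{\langle a,v\rangle,\langle a',v\rangle\}\ge(1-O(c\sigma))M>0 .
$$

Thus $a,a'\in S\setminus W$, and $W$ consists of atoms $g_j$.

Let $u=g-\sum_{g_j\in W}\gamma_j'g_j$ be the component of $g$ orthogonal to $W$. Distinct $g_j$ have a common inner product of size $O(\sigma^2)$, so $\|\gamma'\|_1=O(c\sigma)$. It follows that

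$$
\tfrac12\le\|u\|\le1,\qquad \langle a',u\rangle\le-\sigma/2,\qquad \langle g_j,u\rangle=O(\sigma^2)\quad(j\ne i).
$$

The next residual is $v-Mu/\|u\|^2$. Its correlation with $a'$ is at least $(1+\sigma/2-O(c\sigma))M$. Its correlation with each $g_j$ is at most $(1+O(\sigma^2))M$. For small $c$, this proves the claim.

Now consider the first wrong selection.

- If it is some $g_i$, then $a$ and $a'$ are both correct and one of them is selected next. The claim excludes any further wrong atom.
- If it is one of $a,a'$, then the other belongs to $S$, since otherwise the coherence bound would forbid the selection. The claim excludes a later wrong $g_i$.

So at most one wrong atom is selected, and the run stops within $k+1$ iterations. Any $k+1$ atoms are independent, so the output is the original vector. ∎

The same conclusion holds with any larger number $N$ of columns and $O(k^2\log N)$ rows. Take the orthogonal direct sum with a random dictionary of coherence less than $1/(4k)$. A run on the sum interleaves runs on the two blocks, and the second block contributes no wrong atom.

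## 6. Conclusions and Future Work

Universal recovery by OMP does not imply universal recovery by BP. It implies the existence of a dual flag at each inlier, and for almost every dictionary this is the only obstruction that survives the addition of outliers. The resulting gap is exactly $F_{d+2}-1$ for independent inliers and has order $2^d$ in general.

The exact constant for dependent inliers remains open. Our extensions use many atoms at widely separated scales and rely on exact arithmetic, so they show what a recovery theorem can imply and are not a practical method. It would be useful to know how the gap shrinks when the ambient dimension or the number of wrong selections is bounded, or when stability under noise is required.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.3

Orthogonality of two atoms is a null event because $d\ge2$. Given a flag and an index $j$, put
$$V=\operatorname{span}(a_1,\dots,a_{j-1}),\qquad C=V+\operatorname{conv}\big(\pm(\mathcal A\setminus\{a_j\})\big).$$
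The set $C$ is closed, convex and symmetric. If $a_j\notin C$, strict separation gives a functional that vanishes on $V$, equals one at $a_j$, and has modulus less than one at all other atoms.

Otherwise, $a_j$ is congruent modulo $V$ to a convex combination, with positive weights, of points $x_l\in\pm(\mathcal A\setminus\{a_j\})$. By (1.2), $\langle v_j,x_l\rangle=1$ for all $l$. So $a_j$ lies in the affine space $V+\operatorname{aff}\{x_l\}$, which misses the origin. Once the other atoms are fixed, there are finitely many such spaces, and each meets the unit sphere of $\mathcal S_0$ in a null set. Fubini's theorem completes the proof. ∎

### A.2. Proof of Lemma 3.5

**Limiting subspaces.** Let $\pi=(x_1,\dots,x_{t-1})$ be a pivot sequence, with $1\le t\le m$. Let $V_\pi$ be the projection of its span onto $H_{t-1}$. Then
$$V_\pi(\varepsilon):=\Lambda_\varepsilon\operatorname{span}\pi\ \longrightarrow\ V_\pi\qquad(\varepsilon\to0).$$
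For $t-1\le D$, this holds because the heads are independent. For $t-1>D$, the span of $\pi$ is the graph of a linear map on $V_\pi=\mathbb R^{t-1}$, and scaling multiplies each entry of that map by $O(\varepsilon^2)$.

Let $E_\pi$ be the orthogonal complement of $V_\pi$ in $\mathbb R^m$, and let $s=\dim E_\pi\le m$. Fix a unit vector $e_\pi\in E_\pi\cap H_t$. It satisfies $\Lambda_\varepsilon e_\pi=\varepsilon^{2\ell(t)}e_\pi$.

Write $\bar p_k$ for the projection of $p_k$ onto $E_\pi$. For a set $O$ of probe indices, define on $E_\pi$

$$
M_O=\Big(I+\sum_{k\in O}\bar p_k\bar p_k^\top\Big)^{-1}.
$$

Let $y\in E_\pi$, and take its component orthogonal to $V_\pi$ and to the probes in $O$. By the normal equations, the $\mathbb R^m$-part of this component is $M_Oy$.

**Choice of probes.** Choose the $p_k$ so that, for every $\pi$:

- (G1) any $s$ of the vectors $\bar p_k$ span $E_\pi$;
- (G2) for every chain $O_1\subsetneq\dots\subsetneq O_s$, the vectors $M_{O_i}e_\pi$ span $E_\pi$.

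These are finitely many conditions, each requiring a rational function of the $p_k$ to be nonzero. It suffices to satisfy each one separately, which is clear for (G1).

For (G2), take an orthonormal basis $f_1=e_\pi,f_2,\dots,f_s$ of $E_\pi$. For each $i\ge2$, set $p_k=f_1+f_i$ for one $k\in O_i\setminus O_{i-1}$. Set all other $p_k$ to zero. Then $M_{O_i}f_1$ is a nonzero multiple of $f_1-\frac12(f_2+\dots+f_i)$, and these vectors are independent.

**Reduction to one list of selections.** Suppose that the lemma fails along a sequence $\varepsilon\to0$, with signals $b_\varepsilon$. After passing to a subsequence, the offending runs all select the same list of indices. *Phase $t$* consists of the iterations that begin with exactly $t-1$ selected core atoms. We reach a contradiction by proving two assertions by induction on $t$:

1. At most $m-1$ probes from $I_t\cup\dots\cup I_m$ are selected in phase $t$.
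2. The core atom that ends phase $t$, if there is one, extends the pivot sequence.

Let $\pi$ be the pivot sequence selected before phase $t$. Rescale $b_\varepsilon$ so that its component orthogonal to $V_\pi(\varepsilon)$ has norm one. Along a subsequence, this component tends to a unit vector $y\in E_\pi$.

Fix an iteration of phase $t$. Let $O$ be the set of probes selected earlier in the run, and let $u_\varepsilon$ be the $\mathbb R^m$-part of the residual. The residual has norm at most one, and $u_\varepsilon\to M_Oy\ne0$.

**Correlations with core atoms.** The vector $\varepsilon^{-2\ell(t)}\Lambda_\varepsilon u_\varepsilon$ is orthogonal to $x_1,\dots,x_{t-1}$, and its coordinates outside $H_t$ are $O(\varepsilon^2)$. The projections of these $x_i$ onto $H_t$ are fixed and independent. Hence

$$
\varepsilon^{-2\ell(t)}\Lambda_\varepsilon u_\varepsilon=w_\varepsilon+O(\varepsilon^2)
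$$

for some $w_\varepsilon\in H_t$ orthogonal to $x_1,\dots,x_{t-1}$. The core atom associated with $x$ therefore has correlation

$$
\varepsilon^{2\ell(t)}\rho_x(\varepsilon)\,\big|\langle w_\varepsilon,x\rangle+O(\varepsilon^2)\big|. \tag{A.1}
$$

We also have $|\langle e_\pi,u_\varepsilon\rangle|\le\|w_\varepsilon\|+O(\varepsilon^2)$.

**Assertion 1.** A probe from $I_t\cup\dots\cup I_m$ has correlation $O(\varepsilon^{2\ell(t)+1})$. If it is selected, then (A.1) gives $\|w_\varepsilon\|=O(\varepsilon)$, because $X$ spans $\mathbb R^m$. In the limit,
$$\langle M_Oe_\pi,y\rangle=\langle e_\pi,M_Oy\rangle=0.$$
The sets $O$ increase strictly during the phase, while $y\ne0$ is fixed. By (G2), this equality holds at no more than $s-1\le m-1$ iterations.

**Assertion 2.** By Assertion 1 for phases $1,\dots,t$, at least $m^2-t(m-1)\ge m$ probes from $I_t$ are still unselected. The residual is orthogonal to their directions $q_k$. By (G1), one of them has $\langle p_k,M_Oy\rangle\ne0$. Its correlation is thus at least $c\,\varepsilon^{2\ell(t)+1}$ for some $c>0$.

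Suppose that the core atom associated with $x_t$ is selected. Then (A.1) gives $\|w_\varepsilon\|\ge c'\varepsilon$ for some $c'>0$. Divide the core correlations by $\varepsilon^{2\ell(t)}\|w_\varepsilon\|$, and pass to a limit point $w$ of $w_\varepsilon/\|w_\varepsilon\|$. The error terms vanish, so $x_t$ maximizes $|\langle w,x\rangle|$ over $X$. The vector $w$ is admissible, and hence $x_t$ extends $\pi$. ∎
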